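# One Ascent Step Makes Gradient Descent Exponentially Faster at Minimizing KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Datar and Ay explain the discrete-time advantage of natural gradient descent (NGD) over Euclidean gradient descent (GD) on the Kullback–Leibler (KL) divergence by the condition number of the Fisher matrix at the target. Their analysis is linearized. We study how far its conclusion extends to the nonlinear dynamics in exponential family coordinates on $n+1$ outcomes, and find that the answer depends on the sign of the learning rates.

With nonnegative rates the conclusion survives. There are instances with a nearly flat initial distribution on which every schedule, even one tuned to the instance, needs $n^{\Omega(1)}$ steps to reach a constant loss. With one negative rate it fails. An explicit, target-independent schedule, consisting of one ascent step, a warm-up and a decay, reduces the loss from order $\log n$ to at most $3$ in $O(\log^2 n)$ steps on every nearly flat instance. With further ascent steps and a negligible reference outcome, arbitrary accuracy is reached in polylogarithmically many steps.

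## 1 Introduction

Datar and Ay [1] compare NGD with GD in dual coordinates for minimizing $\mathcal L_q(p)=D(q\|p)$ over the probability simplex. After linearizing at the target $q$, they show that the speed and robustness of GD are governed by the condition number of the Fisher matrix, whereas NGD is perfectly conditioned. An affine change of coordinates can remove the difference, but it depends on $q$. They leave the nonlinear discrete-time comparison open.

Work on imbalanced data points in the same direction. Kunstner and Bach [2] show that constant-rate GD needs polynomially many steps in the number of outcomes under Zipf's law and the square loss. For the loss considered here, a lower bound for constant-rate GD appears in [3], and scaling laws in [4].

Learning-rate schedules can accelerate GD on smooth convex functions [5], but negative rates do not improve the worst-case order over that class [6]. Large positive rates give fast convergence in separable logistic regression [7], where the minimizer is at infinity. The closest use of negative rates that we know of is by Shugart and Altschuler [8], for min–max problems.

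In the linearized dynamics of [1], a negative rate is useless. The error along an eigenvector with eigenvalue $\lambda>0$ is multiplied by $\prod_k(1-\alpha_k\lambda)$, and deleting a negative $\alpha_k$ can only decrease its magnitude. We show that in the true dynamics a single negative rate gives an exponential speed-up. Our contributions are the following.

1. We construct a target-independent schedule with one ascent step that reaches constant loss for every target (Theorem 2). Its length depends on the conditioning of the *initial* distribution only, and is $O(\log^2n)$ from a flat or nearly flat start (Corollary 3).

2. We prove that the ascent step is necessary (Theorem 4). On the same class of instances, every nonnegative schedule needs $\tilde\Omega(n^{1/6})$ steps. Polynomially bounded or nonincreasing schedules need $\tilde\Omega(n^{1/3})$. The bounds hold for the nonlinear dynamics and allow the rates to depend on the target.

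3. We show that signed, target-independent rates learn all probabilities, conditioned on not seeing the reference outcome, to relative accuracy $\varepsilon$ in $O(\log^2\frac1{\delta\varepsilon})$ steps (Theorem 5). Here $\delta$ is a lower bound on the non-reference probabilities.

### Notation

Let $S_n$ be the open simplex of distributions on $\{1,\dots,n+1\}$, and let $D(q\|p)=\sum_iq_i\log(q_i/p_i)$. Logarithms are natural, $x^+=\max(x,0)$, and $|S|$ is the Lebesgue measure of $S\subset\mathbb R$. Constants in $O(\cdot)$ are absolute unless indicated, and $\tilde\Omega$ hides logarithmic factors.

## 2 Preliminaries and Gradient Descent Dynamics

### 2.1 Gradient Descent in Exponential Coordinates

Write $p_i=e^{z_i}/Z$ with $Z=\sum_{i=1}^{n+1}e^{z_i}$. The exponential coordinates are $\theta_i=z_i-z_{n+1}$ for $i\le n$, and $\partial\mathcal L_q/\partial\theta_i=p_i-q_i$. Given an initial distribution $\pi\in S_n$, we set $z_i(0)=\log\pi_i$ and study

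$$
z_i(k+1)=z_i(k)+\alpha_k\big(q_i-p_i(k)\big),\qquad i\in\mathcal I. \tag{1}
$$

Logits outside $\mathcal I$ stay fixed. We treat two cases together.

- **Pinned dynamics:** $\mathcal I=\{1,\dots,n\}$. This is GD in the $\theta$ coordinates of [1].
- **Symmetric dynamics:** $\mathcal I=\{1,\dots,n+1\}$. This is ordinary softmax training. It is GD in the affine coordinates $\bar\theta$ given by $\theta=A\bar\theta$, where $AA^T=\mathrm{Id}+\mathbf 1\mathbf 1^T$.

In both cases the normalizer $Z_k$ at step $k$ satisfies

$$
Z_k\ge e^{-b},\qquad e^{-b}:=\begin{cases}\pi_{n+1}&\text{(pinned)},\\ (n+1)\big(\prod_i\pi_i\big)^{1/(n+1)}&\text{(symmetric)},\end{cases} \tag{2}
$$

and $b\ge0$. The symmetric case follows from the conservation of $\sum_iz_i$ and the AM–GM inequality. For comparison, NGD in mixture coordinates with rate $1$ reaches $q$ in one step.

### 2.2 Flat and Nearly Flat Initial Distributions

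The *flat* distribution $\pi^*$ is the uniform distribution in the symmetric case, and $(\frac1{2n},\dots,\frac1{2n},\frac12)$ in the pinned case. We call an instance $(q,\pi)$ *nearly flat* if

$$
\pi_i\propto\pi_i^*e^{-d_i},\qquad d_i\ge0,\quad d_{n+1}=0,\qquad \sum_i(q_i+\pi^*_i)\,d_i\le\frac1{\log^2n}. \tag{3}
$$

In particular, $(q,\pi^*)$ is nearly flat for every target $q$. Its initial loss can be as large as $\log n$, and is about $\frac12\log n$ for a Zipf target.

For $n\ge5$ the normalizing sum $\sum_i\pi_i^*e^{-d_i}$ lies in $[\frac12,1]$, and (3) gives

$$
D(\pi^*\|\pi)\le\frac1{\log^2n},\qquad b\le\log2,\qquad \frac{e^{-d_i}}{2n}\le\pi_i\le\frac2n\quad(i\in\mathcal I). \tag{4}
$$

## 3 Convergence Analysis with One Ascent Step

Fix $s\ge3$, $\Lambda\ge1$ and $\gamma\in(0,\frac12]$. Set $\alpha_0=-s$ and $\tau_1=s$. For $k\ge1$, set

$$
\alpha_k=\min\Big\{\tau_k,\ \max\Big\{\gamma,\ \frac{\gamma}{4\Lambda}\min(\tau_k,\,s-\tau_k)\Big\}\Big\},\qquad \tau_{k+1}=\tau_k-\alpha_k, \tag{5}
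$$

and stop at the first $K$ with $\tau_K=0$. The rates sum to zero.

There are $O(\Lambda/\gamma)$ steps with $\min(\tau_k,s-\tau_k)\le4\Lambda$. Every other step multiplies $s-\tau_k$ by $1+\frac\gamma{4\Lambda}$ or multiplies $\tau_k$ by $1-\frac\gamma{4\Lambda}$. Hence

$$K=O(\gamma^{-1}\Lambda\log s).$$

The idea is as follows. Rare outcomes need large rates, which frequent outcomes cannot tolerate once they carry their target mass. The ascent step subtracts $sq_i$ from logit $i$, and the descent steps return this amount gradually. Outcome $i$ therefore has negligible probability, and contributes negligible curvature, until $\tau_k\approx\Lambda/q_i$. By then the rate has decayed to about $\gamma/q_i$, which is the scaling that NGD would apply to this outcome.

The main difficulty is that outcomes released later take mass from those released earlier. We control this effect with two monotone quantities.

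**Lemma 1 (Monotonicity of the excess mass).** *Let $p,p'$ be consecutive iterates of (1) with rate $\alpha>0$ and normalizers $Z,Z'$. Put*

$$\mu=\max_{i\in\mathcal I}(p_i-q_i)^+,\qquad E=\sum_{i=1}^{n+1}(p_i-q_i)^+,\qquad \zeta=e^{-\alpha\mu}Z/Z',$$

*and define $\mu',E'$ likewise from $p'$.*

*(i) We have $\zeta\le1$. If $i\in\mathcal I$ and $\alpha(q_i+\mu)\le1$, then $p_i'\le\zeta(q_i+\mu)$.*

*(ii) If $\alpha\max(p_i,p_i')\le\frac12$ for all $i\in\mathcal I$, then $\mu'\le\zeta\mu$ and $E'Z'\le EZ$.*

*Proof.* See Appendix A.1.

**Theorem 2 (One ascent step).** *Let $\pi\in S_n$, $\rho=\max_{i\in\mathcal I}\pi_i$ and $\Lambda\ge s\rho+b+\log s$. In the pinned case, assume also that $s\pi_{n+1}\ge2n\log(1+s/n)$. Then, for every $q\in S_n$, the schedule (5) gives*

$$
D(q\|p(K))\le1+\gamma+\sum_{i=1}^{n+1}q_i\log c_i,\qquad
c_i=\begin{cases}1+(1+s\rho)\,e^{-s\pi_i}/\pi_i,&i\in\mathcal I,\\ 2/\pi_{n+1},&i\notin\mathcal I.\end{cases}
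$$

*Proof.* See Appendix A.2.

In the symmetric case, the choice $s=3\pi_{\min}^{-1}\log\pi_{\min}^{-1}$ gives constant loss after $O\big(\frac{\pi_{\max}}{\pi_{\min}}\log^2\pi_{\min}^{-1}\big)$ steps. The conditioning of the initial distribution, which the user chooses, has replaced that of the target.

**Corollary 3 (Polylogarithmic complexity).** *Let $n$ be sufficiently large, $s=12n\log n$ and $\Lambda=30\log n$. Then $K=O(\gamma^{-1}\log^2n)$, and on every nearly flat instance*

$$
D(q\|p(K))\le1+\gamma+O(1/\log n)+\begin{cases}0&\text{(symmetric)},\\ q_{n+1}\log4&\text{(pinned)}.\end{cases}
$$

*For $\gamma=\frac12$, the loss is at most $3$ in both cases.*

*Proof.* See Appendix A.3.

No assumption is made on $q$, so the condition number at the target may be arbitrarily large.

## 4 Convergence Analysis with Nonnegative Learning Rates

We now show that descent steps alone cannot achieve the guarantee of Corollary 3. The instance is fixed before the schedule. The result therefore covers line searches, randomized rules and rates optimized with full knowledge of $q$.

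**Theorem 4 (Lower bounds for nonnegative rates).** *Consider either dynamics, with $n$ sufficiently large and $K\ge1$. For each statement below there is a nearly flat instance $(q,\pi)\in S_n\times S_n$ on which it holds.*

*(i) For all $\alpha_0,\dots,\alpha_{K-1}\ge0$,*
$$D(q\|p(K))\ge\log\frac{n}{CK^6\log^4n}.$$

*(ii) For a given $a\ge1$ and all $\alpha_0,\dots,\alpha_{K-1}\in[0,n^a]$,*
$$D(q\|p(K))\ge\log\frac{n}{Ca^2K^3\log^4n}.$$

*(iii) We have $\pi=\pi^*$, and for all $\alpha_0\ge\dots\ge\alpha_{K-1}\ge0$,*
$$D(q\|p(K))\ge\log\frac{n}{CK^3\log^2n}.$$

*Here $C$ is an absolute constant.*

*Proof.* See Appendix A.4.

Reaching loss $3$ on all nearly flat instances thus takes $\tilde\Omega(n^{1/6})$ steps with nonnegative rates, and $O(\log^2n)$ steps with one negative rate. Statement (iii) includes the constant and decaying schedules used in [1].

The hard target puts almost all its mass on $N$ outcomes, which can be learned only if the rates sum to more than $N$. Such a sum also lifts a small group of *blockers*, whose logits are widely spaced. There are too few steps to push all the blockers back down, so at least one of them rises far above the outcomes that matter.

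## 5 Convergence Analysis at Arbitrary Accuracy

Theorem 2 stops at a constant loss. Higher accuracy is possible if the reference outcome $n+1$ holds almost all the mass until the last step.

**Theorem 5 (Signed rates and high accuracy).** *There is an absolute constant $C$ with the following property. For $\delta,\varepsilon\in(0,\frac12]$, there are a number $w\ge(\delta\varepsilon)^C$ and $K=O(\log^2\frac1{\delta\varepsilon})$ real rates of magnitude at most $(\delta\varepsilon)^{-C}$, depending only on $\delta$ and $\varepsilon$, such that the pinned dynamics started at $\theta_i(0)=\log w$ satisfy*

$$
\max_{i\le n}\Big|\log p_i(K)-\log\frac{q_i}{1-q_{n+1}}\Big|\le\varepsilon,\qquad D(q\|p(K))\le\varepsilon+(\delta\varepsilon)^{-C}q_{n+1}
$$

*for every distribution $q$ with $q_1,\dots,q_n\ge\delta$ and $q_{n+1}\ge0$.*

*Proof.* See Appendix A.5.

In particular, any distribution on $n$ outcomes with probabilities at least $\delta$ is learned to loss $\varepsilon$ by adding an unused reference outcome. In linearized dynamics, by contrast, the classical Chebyshev bound requires $\Omega(\delta^{-1/2})$ steps to halve the error uniformly over eigenvalues in $[\delta,1]$.

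## 6 Conclusions and Outlook

The advantage of NGD identified in [1] extends to the nonlinear dynamics in exponential coordinates as a polynomial lower bound against all nonnegative schedules. It does not extend to signed schedules: at constant accuracy, one ascent step brings GD within a factor $O(\log^2n)$ of NGD. This is consistent with the local results of [1], because our trajectories first move far from the target.

Three questions remain open. First, we do not know whether arbitrary accuracy is attainable in polylogarithmically many steps from the flat start for every target. Theorem 5 uses a different start and gives up the reference outcome. Second, from the exactly flat start our lower bound covers only nonincreasing schedules. Third, we have not shown that the exponents $1/6$ and $1/3$ are optimal.

## A Proofs

### A.1 Proof of Lemma 1

We use repeatedly that $x\mapsto xe^{-\alpha x}$ is increasing on $[0,1/\alpha]$.

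(i) No logit decreases by more than $\alpha\mu$, so $Z'\ge e^{-\alpha\mu}Z$ and $\zeta\le1$. If $\alpha(q_i+\mu)\le1$, then $p_i\le q_i+\mu\le1/\alpha$. Therefore

$$p_i'=\zeta\,p_ie^{\alpha(q_i+\mu-p_i)}\le\zeta(q_i+\mu).$$

(ii) Let $i\in\mathcal I$. If $\alpha(q_i+\mu)\le1$, then (i) gives $p_i'-q_i\le\zeta\mu$. Otherwise, since $\alpha\mu\le\frac12$, we have $\alpha q_i>\frac12\ge\alpha p_i'$, so $p_i'<q_i$. Thus $\mu'\le\zeta\mu$.

Now write $p_i'=r\tilde p_i$, where $r=Z/Z'$, $\tilde p_i=p_ie^{\alpha(q_i-p_i)}$ for $i\in\mathcal I$, and $\tilde p_i=p_i$ otherwise.

Suppose that $r\ge1$. We have $\tilde p_i\ge\min(p_i,q_i)$. This is immediate unless $i\in\mathcal I$ and $q_i<p_i$, and in that case it follows from $p_i\le1/\alpha$. Hence $(q_i-p_i')^+\le(q_i-p_i)^+$ for all $i$. Since $E=\sum_i(q_i-p_i)^+$, we get $E'\le E\le rE$.

Suppose that $r<1$. If $\tilde p_i\le p_i$, then $p_i'-q_i\le r(p_i-q_i)$. Otherwise $i\in\mathcal I$ and $p_i<q_i$, and we claim that $p_i'\le q_i$. Indeed, either $\alpha q_i\le1$ and $\tilde p_i\le q_i$, or $q_i>1/\alpha>p_i'$. Summing positive parts again gives $E'\le rE$. ∎

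### A.2 Proof of Theorem 2

For $i\in\mathcal I$ and $1\le k\le K$, put $h_i(k)=z_i(k)+\tau_kq_i$. Then

$$
h_i(1)=\log\pi_i+s\pi_i,\qquad h_i(k+1)=h_i(k)-\alpha_kp_i(k). \tag{6}
$$

Thus $e^{z_i(k)}\le\pi_ie^{s\rho-\tau_kq_i}$ and $Z_k\le e^{s\rho}$. By (2) and the choice of $\Lambda$,

$$
\frac{Z_1}{Z_k}\le\frac{e^\Lambda}{s},\qquad p_i(k)\le\frac{e^{\Lambda-\tau_kq_i}}{s}. \tag{7}
$$

Let $\mu_k$ and $E_k$ be the quantities of Lemma 1 at step $k$.

**Step 1: every descent step is stable.** We show by induction that

$$
\alpha_k\max\big(p_i(k),p_i(k+1)\big)\le\gamma\qquad(i\in\mathcal I,\ 1\le k<K). \tag{8}
$$

This is trivial if $\alpha_k\le\gamma$. Otherwise $\alpha_k=\frac\gamma{4\Lambda}\min(\tau_k,t_k)$, where $t_k=s-\tau_k=\sum_{l=1}^{k-1}\alpha_l$. In particular, $\tau_k\le2\tau_{k+1}$.

By the induction hypothesis, Lemma 1(ii) applies to steps $1,\dots,k-1$. Hence $1\ge\mu_1\ge\dots\ge\mu_k$, and

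$$
\mu_k\le\frac{Z_1}{Z_k}\exp\Big(-\sum_{l=1}^{k-1}\alpha_l\mu_l\Big)\le\frac{e^{\Lambda-t_k\mu_k}}s.
$$

If $t_k\mu_k>\Lambda$, this would give $t_k\mu_k<t_k/s\le1\le\Lambda$, a contradiction. So $t_k\mu_k\le\Lambda$, and $\alpha_k\mu_k\le\gamma/4$.

If $\tau_{k+1}q_i\ge\Lambda$, then both probabilities in (8) are at most $1/s$ by (7), and $\alpha_k\le\gamma s$. If $\tau_{k+1}q_i<\Lambda$, then $\alpha_kq_i\le\gamma/2$, so $\alpha_k(q_i+\mu_k)\le\gamma$. In this case both probabilities are at most $q_i+\mu_k$, by the definition of $\mu_k$ and Lemma 1(i). This proves (8).

Put $Z_*=\min_{1\le k<K}Z_k$ and $E=E_K$. By Lemma 1(ii), $E_kZ_k$ is nonincreasing for $k\ge1$. Since $E_k\le1$,

$$
EZ_K\le Z_*. \tag{9}
$$

**Step 2: reciprocal weights.** As for the logistic equation, we pass to reciprocals. Let $u_i(k)=e^{-h_i(k)}$, so that $u_i(k)p_i(k)=e^{-\tau_kq_i}/Z_k$. By (6), (8) and the bound $e^x-1\le(1+\gamma)x$ on $[0,\gamma]$,

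$$u_i(k+1)-u_i(k)\le(1+\gamma)\,\alpha_ke^{-\tau_kq_i}/Z_k.$$

Moreover, $\sum_{k=1}^{K-1}\alpha_ke^{-\tau_kq_i}\le\int_0^se^{-\tau q_i}d\tau\le\min(s,1/q_i)$. Therefore

$$
u_i(K)\le\frac{e^{-s\pi_i}}{\pi_i}+\frac{1+\gamma}{Z_*}\min\Big(s,\frac1{q_i}\Big). \tag{10}
$$

**Step 3: the normalizer becomes small.** Let $y=(1+\gamma)s/Z_*$. For $i\in\mathcal I$, equations (6) and (10) give

$$\sum_{k=1}^{K-1}\alpha_kp_i(k)=\log\frac{u_i(K)}{u_i(1)}\le s\pi_i+\log\big(e^{-s\pi_i}+y\pi_i\big).$$

For $i\notin\mathcal I$, the sum on the left is at most $y\pi_i$. Over all $i$ these sums add up to $s$, so

$$
(s-y)\sum_{i\notin\mathcal I}\pi_i\le\sum_{i\in\mathcal I}\log\big(e^{-s\pi_i}+y\pi_i\big). \tag{11}
$$

Suppose that $y<s/(1+s\rho)$. Then the left side is nonnegative. Every term on the right is negative, because $e^{-s\pi_i}\le1/(1+s\pi_i)$ and $y\pi_i<s\pi_i/(1+s\pi_i)$. This contradiction shows that $Z_*\le(1+\gamma)(1+s\rho)$.

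In the pinned case, the right side of (11) is at most $n\log(1+y/n)$ by concavity. The additional assumption then rules out $y<s/2$, so also $Z_*\le2(1+\gamma)$.

Now $1/p_i(K)$ equals $Z_Ku_i(K)$ for $i\in\mathcal I$, and $Z_K/\pi_i$ otherwise. Combining (10) with the bounds on $Z_*$ gives

$$
\frac{q_i}{p_i(K)}\le(1+\gamma)\,c_i\,\frac{Z_K}{Z_*}\qquad(1\le i\le n+1). \tag{12}
$$

**Step 4: the loss.** If $E=0$, then $p(K)=q$. Otherwise, let $x_i=p_i(K)/q_i$, and let $\hat x_i$ be the point of $[E,1]$ nearest to $x_i$. By (9) and (12), $1/x_i\le(1+\gamma)c_i/E$. Since $c_i\ge1$, it follows that

$$
\log\frac1{x_i}\le\gamma+\log c_i+\log\frac1{\hat x_i},\qquad
\log\frac1{\hat x_i}\le\frac{1-\hat x_i}{\hat x_i}\le\frac{(1-x_i)^+}{E}.
$$

Multiply by $q_i$ and sum over $i$. Since $\sum_iq_i(1-x_i)^+=E$, the last term contributes at most $1$. ∎

### A.3 Proof of Corollary 3

By (4), $s\rho\le24\log n$ and $b\le\log 2$. In the pinned case, $\pi_{n+1}\ge\frac12$. The assumptions of Theorem 2 therefore hold for large $n$, and $c_{n+1}\le4$ in the pinned case.

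Let $i\in\mathcal I$. If $d_i\le1$, then $\pi_i\ge1/(2en)$ and $s\pi_i\ge2\log n$, so $\log c_i=O(n^{-1}\log n)$.

If $d_i>1$, then $c_i\le1+2n(1+24\log n)e^{d_i}$, so $\log c_i\le3d_i\log n$ for large $n$. By (3), these outcomes contribute at most $3/\log n$ in total.

Finally, $\frac32+\log4<3$. ∎

### A.4 Proof of Theorem 4

**The common construction.** We will choose integers $m\le N$ and numbers $B\ge0$ and $\lambda>0$ with

$$
\lambda N\ge2(B+1+\log n),\qquad 2m\lambda\le1/\log n, \tag{13}
$$

and prove that $D(q\|p(K))\ge\log\frac n{200N}$. If $N>n/200$, any flat instance satisfies this bound. So assume that $N\le n/200$. Our choices will then also give $K\le n$.

Outcomes $j=1,\dots,m$ are the *blockers*. They have target masses $q_j\in[\lambda,2\lambda]$ and depths $d_j\in[0,B]$. All other depths are zero. The next $N$ outcomes are the *main* outcomes, each of mass $Q/N$. The remaining outcomes share mass $1/n$ equally. By (13), $Q\ge1-2/\log n$.

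Let $T=\sum_{k<K}\alpha_k$. Every main outcome $i$ satisfies $z_i(K)\le z_i(0)+T/N$. If $T\le N$, then (2) and (4) give $p_i(K)\le4e/n$.

If $T>N$, we will find a blocker $j$ with

$$
z_j(K)\ge z_j(0)+T\lambda/2. \tag{14}
$$

Then (13) gives, for every main outcome $i$,

$$p_i(K)\le e^{z_i(K)-z_j(K)}\le e^{B+T/N-T\lambda/2}\le1/n.$$

In either case the main outcomes have total probability at most $4eN/n$. The data processing inequality now yields

$$
D(q\|p(K))\ge Q\log\frac n{4eN}-\log2\ge\log\frac n{8e^3N}\ge\log\frac n{200N}.
$$

It remains to choose the parameters and to prove (14) when $T>N$.

For (i) and (ii) we will specify $m$ and $B\ge2\log n$, and then set

$$
N=\lceil8mB^2\log^2n\rceil,\qquad q_j=\lambda=4B/N\quad(j\le m). \tag{15}
$$

These choices satisfy (13). The instance is nearly flat, because $\sum_i(q_i+\pi^*_i)d_i\le mB(\lambda+1/n)\le2mB\lambda\le1/\log^2n$.

**A staircase of blockers.** The following observation is a softmax version of the classical argument that a first-order method treats one coordinate of a maximum at a time [9]. Let $m=K+1$ and $q_1\ge\dots\ge q_m$. Suppose that at some step $k_0$,

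$$
z_{j-1}(k_0)-z_j(k_0)\ge1+\log T\qquad(2\le j\le m). \tag{16}
$$

We claim that $p_j(k)\le1/T$ whenever $k_0\le k<K$ and $k-k_0+2\le j\le m$. By induction on $k$, blocker $j-1$ satisfies $\sum_{l=k_0}^{k-1}\alpha_lp_{j-1}(l)\le1$. Hence $z_{j-1}(k)-z_j(k)\ge\log T$, which proves the claim. In particular,

$$
\sum_{k=k_0}^{K-1}\alpha_kp_m(k)\le1. \tag{17}
$$

**Proof of (ii).** Take $m=K+1$, $\Delta=1+(a+1)\log n$, $d_j=j\Delta$ and $B=m\Delta$. Then (15) gives $N=O(a^2K^3\log^4n)$.

Since $T\le n^{a+1}$, condition (16) holds with $k_0=0$. By (17), $z_m(K)\ge z_m(0)+T\lambda-1$. This implies (14), because $T\lambda>4B\ge2$.

**Proof of (iii).** Take $m=K+1$, $B=0$, and

$$N=\lceil8Km^2\log^2n\rceil,\qquad\lambda=\frac{4Km\log n}N,\qquad q_j=\Big(2-\frac jm\Big)\lambda.$$

Then (13) holds and $\pi=\pi^*$. A nonincreasing schedule has $\alpha_0\ge T/K$. After the first step, consecutive blocker logits therefore differ by

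$$\alpha_0\lambda/m\ge4(T/N)\log n\ge1+\log T.$$

So (16) holds with $k_0=1$, and (17) gives $z_m(K)\ge z_m(0)+T\lambda-T/n-1$. This implies (14), because $\lambda\ge8/n$ and $T\lambda\ge8$.

**Proof of (i).** A very large step can move many blockers at once, so we replace the staircase by a generic set of depths.

For $\xi=(v_0,\dots,v_{K-1},\alpha_0,\dots,\alpha_{K-1})\in\mathbb R^K\times[0,\infty)^K$ and $d\in\mathbb R$, define

$$
x_0=v_0-d,\qquad x_{k+1}=x_k+v_{k+1}-\alpha_ke^{x_k}\quad(k<K-1). \tag{18}
$$

Let $H_\xi$ be the set of $d$ for which none of $x_0,\dots,x_{K-1}$ lies in $[-\log n,0]$.

We first bound the measure of its complement. Let $\phi(x)=x+v-\alpha e^x$ with $\alpha>0$, and let $\ell=\log(2K+1)\le2\log n$. Consider the interval of length $2\ell$ centered at $-\log\alpha$. To its left, $\phi'\ge\frac{2K}{2K+1}$, and to its right, $\phi'\le-2K$. Hence every Borel set $S$ satisfies

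$$|\phi^{-1}(S)|\le2\ell+(1+1/K)\,|S|.$$

This also holds for $\alpha=0$. Let $S_k$ be the set of values of $x_k$ from which (18) visits $[-\log n,0]$ at some time in $\{k,\dots,K-1\}$. Then

$$|S_{K-1}|=\log n,\qquad |S_k|\le\log n+2\ell+(1+1/K)|S_{k+1}|.$$

It follows that $|S_0|\le5eK\log n\le14K\log n$. With $B=28K\log n$, every $H_\xi$ therefore contains at least half of $[0,B]$.

We now use two standard results.

- **The Karpinski–Macintyre bound** [10, Theorem 8.14]. Suppose that membership in a family of sets with $D$ real parameters can be decided by at most $t$ arithmetic operations, comparisons and evaluations of $\exp$. Then the family has VC dimension $O(t^2D^2)$.
- **The $\varepsilon$-net theorem** [11]. For a probability measure and a Borel-parametrized family of VC dimension at most $V$, some set of $O(V)$ points meets every member of measure at least $\frac12$.

Here $D=2K$ and $t=O(K)$. So there are $m=O(K^4)$ depths $d_1,\dots,d_m\in[0,B]$ such that every $H_\xi$ contains one of them. Use these depths with (15), which gives $N=O(K^6\log^4n)$.

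For any nonnegative schedule, $x_k=\log p_j(k)$ obeys (18) with $d=d_j$. The parameters $v_0=\log\pi_j+d_j$ and $v_{k+1}=\alpha_k\lambda+\log(Z_k/Z_{k+1})$ are the same for all blockers. Since the depths work for every $\xi$, some blocker satisfies $p_j(k)<1/n\le\lambda/2$ for all $k<K$. Summing (1) for this blocker gives (14). ∎

### A.5 Proof of Theorem 5

It suffices to prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$. As in [8], we use forward and backward steps whose first-order effects cancel.

**Step 1: a closed walk that encodes the logarithm.** For nonnegative numbers $\tau_0,\dots,\tau_M$ with $\tau_0=\tau_M=0$, put

$$\alpha_k=\tau_k-\tau_{k+1},\qquad G(x)=\sum_{k<M}\alpha_ke^{-\tau_kx},\qquad V=\sum_{k<M}|\alpha_k|.$$

We construct such a walk, a number $\Gamma\ge1$ and a constant $C_0$ with $M=O(\log^2\frac1{\delta\varepsilon})$, with $V,\Gamma\le(\delta\varepsilon)^{-O(1)}$, and with

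$$
\Gamma G(x)=C_0-\log x+O(\varepsilon)\qquad(\delta\le x\le1). \tag{19}
$$

Let $J=\lceil C_1\log\frac1{\delta\varepsilon}\rceil$ for a large absolute constant $C_1$. Set $\sigma=4^{-J}$, $h=(\log2)/J$ and $\Gamma=2h/\sigma$. The walk consists of one loop for each $r\in\{0,\dots,J-1\}$. For $|j|\le J$, write $a_j=2^{j+r/J}$ and $\sigma_j=\sigma\log a_j$, and note that $a_j-\sigma_j>0$. Loop $r$ proceeds as follows.

1. Jump from $0$ to $a_J$.
2. Descend to $a_{-J}$ with detours, using the moves $a_j\to a_j-\sigma_j\to a_{j-1}$.
3. Ascend to $a_J$, using the moves $a_j\to a_{j+1}$.
4. Descend to $a_{-J}$, using the moves $a_j\to a_{j-1}$, and jump to $0$.

Thus $M=O(J^2)$ and $V,\Gamma\le2^{O(J)}$.

Write $e_j=e^{-a_jx}$. Without the detours, the loop would contribute to $G(x)$ the amount

$$-a_J+2\sum_{j>-J}\frac{a_j}2e_j-\sum_{j<J}a_je_j+a_{-J}e_{-J}=-a_J+a_Je_J.$$

The detour at $a_j$ adds

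$$\Big(\frac{a_j}2-\sigma_j\Big)(e^{\sigma_jx}-1)\,e_j=\frac\sigma2\,xa_je_j\log a_j+O(J^22^J\sigma^2).$$

Let $F(v)=v\,xe^v\exp(-xe^v)$. Summing over all loops gives

$$
\Gamma G(x)=\text{const}+h\sum_{l=-J(J-1)}^{J(J+1)-1}F(lh)+O\big(J^32^{-J}+8^Je^{-2^J\delta}\big).
$$

Since $|F(v)|\le|v|\min(e^v,\,2e^{-v}/\delta)$, extending the sum to all $l\in\mathbb Z$ changes the right side by $O(J2^{-J}/\delta)$.

We apply the trapezoidal rule bound [12, Theorem 5.1]. Suppose that $F$ is analytic in $|\operatorname{Im}v|<1$, tends to zero uniformly at infinity in this strip, and has $L^1$ norm at most $R$ on each horizontal line in it. Then

$$\Big|h\sum_{l\in\mathbb Z}F(lh)-\int_{\mathbb R}F\Big|\le\frac{2R}{e^{2\pi/h}-1}.$$

For $|y|<1$ we have $|F(v+iy)|\le(|v|+1)\,xe^v\exp(-xe^v\cos1)$. The hypotheses therefore hold with $R=O(\log\frac1\delta)$. Finally,

$$\int_{\mathbb R}F=\int_0^\infty(\log t-\log x)\,e^{-t}\,dt=\text{const}-\log x.$$

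For large $C_1$ all the errors are $O(\varepsilon)$, which proves (19).

**Step 2: running the walk.** Let $U=2+V+\Gamma+1/\delta$, so that $n\le1/\delta\le U$. Set $w=(\varepsilon/U)^{C_2}$ for a large absolute constant $C_2$. Write $\hat Z_k=1+\sum_{i\le n}e^{\theta_i(k)}$, so that $p_i(k)=e^{\theta_i(k)}/\hat Z_k$. For $k\le M$ and $i\le n$,

$$\theta_i(k)=\log w-\tau_kq_i-g_i(k),\qquad g_i(k)=\sum_{l<k}\alpha_lp_i(l).$$

By induction on $k$, $|g_i(k)|\le ewV\le1$ and $p_i(k)\le ew$. Hence $\hat Z_k=1+O(wU)$ and $p_i(k)=we^{-\tau_kq_i}+O(w^2U)$. It follows that $g_i(M)=wG(q_i)+O(w^2U^2)$, and so

$$
p_i(M)=\frac w{\hat Z_M}e^{-g_i(M)}=\frac w{\hat Z_M}-w^2G(q_i)+O(w^3U^2). \tag{20}
$$

**Step 3: amplification.** Let $\beta=\Gamma/w^2$. Take two more steps, with rates $-\beta$ and $\beta$, so that $K=M+2$.

Since $q_i-p_i(M)\ge\delta/2$ and $\theta_i(M)\le0$, the first of these steps gives $\theta_i(M+1)\le-\beta\delta/2$. Thus $\beta p_i(M+1)\le8/(\beta\delta^2)\le8w^2U^2$. By (19) and (20),

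$$
\theta_i(K)=\theta_i(M)+\beta p_i(M)-\beta p_i(M+1)=L+\log q_i+O(\varepsilon+wU^3),
$$

where $L=\log w+\Gamma/(w\hat Z_M)-C_0$ does not depend on $i$.

Taking $x=1$ in (19) shows that $C_0=O(U^2)$. For large $C_2$ we therefore have $wU^3\le\varepsilon$ and $\frac1{4w}\le L\le\frac{2U}w$. In particular, $e^L(1-q_{n+1})\ge e^L\delta\ge1/\varepsilon$, so

$$\log\hat Z_K=L+\log(1-q_{n+1})+O(\varepsilon).$$

Subtracting this from $\theta_i(K)$ gives the first bound of the theorem. It also shows that the outcomes $i\le n$ contribute at most $O(\varepsilon)$ to the loss. The reference outcome contributes at most $q_{n+1}\log\hat Z_K=O(q_{n+1}U/w)$. Since $U$, $1/w$ and $\beta$ are all at most $(\delta\varepsilon)^{-O(1)}$, the proof is complete. ∎
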